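# Averaging over Copies: A Forward Proof of Dynamic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be widened by duplicating its neurons. Ma, Chen, Díaz, Hayou, Kunisky and Villar (2026) proved that, with rescaled hyperparameters, the widened network computes the same function as the original at every training step. Their theorem covers all Tensor Program architectures with averaged readout and all homogeneous entrywise optimizers. Its proof compiles backpropagation into a second program and assembles the weight gradients from the variables of that program. We prove the full theorem without analyzing the backward pass. One application of the chain rule shows that derivatives in the widened network, averaged over copies, obey the recursion of the base network. The argument is self-contained and includes shared and transposed weights, unequal width multipliers, nonsmooth activations, and both kinds of weight decay.

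## 1 Introduction

A trained network is a natural starting point for training a wider one. The usual construction copies each neuron and divides its outgoing weights among the copies, which preserves the function computed (Chen et al., 2016). Ma et al. (2026) strengthened this *static* equivalence to a *dynamic* one: once the optimizer is rescaled too, the two networks agree throughout training. This is their Theorem 2.5, stated formally as Theorem C.5 and in its most general form as Theorem C.8.

The difficulty is to show that all copies of a weight receive equal shares of its gradient. The existing proof does so by showing that backpropagated signals are duplicated, which requires writing out backpropagation for an arbitrary architecture. Differentiating forward looks less promising, since perturbing one copy of a weight makes the copies of later neurons differ. However, only the mean over these copies is needed.

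> To first order, moving one of the $K$ copies of a weight changes every variable, on average over its copies, in the same way as moving the original weight $1/K$ as far.

The **contribution** of this note, given in Section 2, is a proof of Theorems C.5 and C.8 from this observation. It simplifies the original proof in three ways.

1. It does not construct the backpropagation program or show that this program belongs to the same language.
2. It needs no formula for any weight gradient. The original proof assembles matrix gradients from outer products, summed over all uses of a matrix and of its transpose.
3. One calculation covers all three instruction types, and one covers all three weight types and both weight decays.

The first-order principle has a precedent in the analysis of neuron splitting by Liu et al. (2019). Appendix A discusses this and other related work, and explains why permutation symmetry alone does not prove the theorem.

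**Notation.** We write $[n]=\{1,\dots,n\}$, and $\langle\,\cdot\,\rangle_\beta$ for the uniform average over an index or tuple of indices $\beta$. An average over the empty tuple does nothing. The superscript $\uparrow$ marks the widened model. When an axis of length $n$ is widened to length $N=kn$, we index it by pairs $(\alpha;a)\in[n]\times[k]$ and call $a$ the *copy label*. For an array $z$ with any number of axes, the *copies* of the entry $z(\alpha)$ are the entries $z^\uparrow(\alpha;a)$, where $\alpha$ and $a$ are now tuples. A scalar has one copy.

## 2 Equivalence across widths

We first show the idea on one layer. We then treat the optimizer, and finally prove the theorem for general architectures. The proof does not depend on the warm-up.

### 2.1 Warm-up: one MLP layer

Consider the layer $y(\alpha)=\phi(h(\alpha))$ with $h(\alpha)=\langle V(\alpha,\beta)\,x(\beta)\rangle_\beta$. Duplicate $V$ and $x$, and let their copies move with arbitrary velocities, denoted by dots. At the duplicated point,

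$$
\dot y^\uparrow(\alpha;a)=\phi'(h(\alpha))\,\Big\langle \dot V^\uparrow(\alpha,\beta;a,b)\,x(\beta)+V(\alpha,\beta)\,\dot x^\uparrow(\beta;b)\Big\rangle_{\beta,b}.
$$

Only the velocities carry copy labels. Averaging over $a$ therefore gives the chain rule of the base layer, with each velocity replaced by its mean over copies. The loss has a single copy, so for the loss this mean is the derivative itself.

### 2.2 General optimizers

**Definition 2.1 (Homogeneous entrywise optimizer).** Let $w_t$ be a weight entry at step $t$, and let $g_t$ be the derivative of that step's loss with respect to it. The update is

$$
w_{t+1}=(1-\gamma\tilde\lambda)\,w_t-\gamma\,Q_t(g_0+\lambda w_0,\dots,g_t+\lambda w_t;\,\varepsilon),
\tag{1}
$$

where $Q_t(\rho x;\rho\varepsilon)=\rho^mQ_t(x;\varepsilon)$ for all $\rho>0$. Vanilla weight decay is the case $\tilde\lambda=0$, and decoupled weight decay is the case $\lambda=0$. The hyperparameters may differ between weights, and $\varepsilon$ may be a vector.

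For example, SGD has $m=1$, while Adam and AdamW have $m=0$. To treat all weights together, we assign them shapes and multipliers as follows.

| Type of weight | $(n_{\rm out},n_{\rm in})$ | $(k_{\rm out},k_{\rm in})$ |
|---|---|---|
| Scalar | $(1,1)$ | $(1,1)$ |
| Vector, widened from $n$ to $kn$ | $(n,1)$ | $(k,1)$ |
| Matrix | numbers of rows and columns | row and column multipliers |

A weight with one width axis and one fixed axis, such as an input or readout layer, counts as several vectors. Every weight entry then has $k_{\rm out}k_{\rm in}$ copies, and the three rows of Table 1 of Ma et al. (2026) become a single rule. Each copy $w^\uparrow$ of an entry $w$ is set to

$$
w^\uparrow=\frac{w}{k_{\rm in}}
\tag{2}
$$

and is trained with

$$
\gamma^\uparrow=\frac{k_{\rm out}^m}{k_{\rm in}}\,\gamma,\qquad
\lambda^\uparrow=\frac{k_{\rm in}}{k_{\rm out}}\,\lambda,\qquad
\tilde\lambda^\uparrow=\frac{k_{\rm in}}{k_{\rm out}^m}\,\tilde\lambda,\qquad
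\varepsilon^\uparrow=\frac{\varepsilon}{k_{\rm out}}.
\tag{3}
$$

**Lemma 2.2 (One update).** *Assume (3). If $w_s^\uparrow=w_s/k_{\rm in}$ and $g_s^\uparrow=g_s/k_{\rm out}$ for all $s\le t$, then $w_{t+1}^\uparrow=w_{t+1}/k_{\rm in}$.*

*Proof.* In the widened update, every argument of $Q_t$ is divided by $k_{\rm out}$. By homogeneity, the term $\gamma Q_t$ is divided by $k_{\rm in}$. So is the first term of (1), because $\gamma^\uparrow\tilde\lambda^\uparrow=\gamma\tilde\lambda$. ∎

### 2.3 General network architectures

We use the Ne⊗or⊤ language of Yang and Littwin (2023), in the scaled form of Ma et al. (2026).

**Definition 2.3 (Architecture).** The initial variables of a program are its scalar inputs, its scalar and vector weights, and the matrix $V=n_{\rm in}W$ for each trainable matrix $W$. Finitely many further variables are defined from earlier ones by the following instructions.

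- `Avg`: $\;z=\langle x(\beta)\rangle_\beta$.
- `MatMul`: $\;z(\alpha)=\langle V(\alpha,\beta)\,x(\beta)\rangle_\beta\;$ or $\;z(\alpha)=\langle V(\beta,\alpha)\,x(\beta)\rangle_\beta$.
- `OuterNonlin`: $\;z(\alpha)=\langle\psi(\mathbf x(\alpha);\mathbf x(\beta_1);\dots;\mathbf x(\beta_r);\mathbf c)\rangle_{\beta_1,\dots,\beta_r}$, where $r\ge0$, $\mathbf x$ is a list of vectors of equal length, and $\mathbf c$ is a list of scalars.

Each output is the `Avg` of a vector. A *widened model* runs the same instructions with the length of each axis multiplied by a positive integer. Axes that an instruction identifies necessarily have the same multiplier.

The first form of `MatMul` is the ordinary product $Wx$, and the second is $n_{\rm out}^{-1}V^\top x$. The loss at each step is a function of the outputs on a finite batch.

We write $\psi_j$ for the $j$th partial derivative of $\psi$. Where it does not exist, as for ReLU at zero, $\psi_j$ denotes the value prescribed for use in backpropagation. The chain rule remains valid under this convention. Indeed, backpropagation returns the sum, over paths in the computation graph, of the products of local derivatives, and grouping the paths by their last edge gives the chain rule.

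**Theorem 2.4 (Dynamic equivalence; Ma et al., 2026).** *Take a model as in Definition 2.3, with arbitrary initial weights, and an optimizer as in Definition 2.1. Initialize a widened model by (2) and train it with the hyperparameters (3), using the same batches and losses. Then (2) holds at every step, and at every step the two models compute the same function.*

The proof rests on the fact that all instructions have the form

$$
z(\alpha)=\big\langle\psi\big(u_1(\delta_1),\dots,u_q(\delta_q)\big)\big\rangle_\beta .
\tag{4}
$$

Here $\alpha$ and $\beta$ are disjoint, possibly empty, tuples of index letters. The $u_j$ are earlier variables, with repetitions allowed, and each $\delta_j$ is a list of *distinct* letters from $(\alpha,\beta)$. For `Avg` the function $\psi$ is the identity, and for `MatMul` it is the product of two numbers.

In the widened model each letter acquires its own copy label, so that

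$$
z^\uparrow(\alpha;a)=\big\langle\psi\big(u_1^\uparrow(\delta_1;d_1),\dots,u_q^\uparrow(\delta_q;d_q)\big)\big\rangle_{\beta,b},
\tag{5}
$$

where $d_j$ lists the labels of the letters in $\delta_j$. Since these letters are distinct, $d_j$ is uniform over all copies of $u_j(\delta_j)$ when $(a,b)$ is uniform.

**Lemma 2.5 (Averaging over copies).** *Consider a program with instructions of the form (4), and suppose that every copy of every initial entry equals that entry. Fix an initial entry $\theta$ and any one of its $K$ copies, $\theta^\uparrow$. Let a dot denote $\partial/\partial\theta$ in the base program and $\partial/\partial\theta^\uparrow$ in the widened program. Then every variable $z$ satisfies*

$$
z^\uparrow(\alpha;a)=z(\alpha),\qquad
\big\langle\dot z^\uparrow(\alpha;a)\big\rangle_a=\frac1K\,\dot z(\alpha).
\tag{6}
$$

*Proof.* For an initial variable, the first identity is the hypothesis. Both sides of the second equal $1/K$ at the entry $\theta$ and vanish at every other entry.

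Now let $z$ be given by (4), and assume (6) for $u_1,\dots,u_q$. The arguments of $\psi$ in (5) then equal those in (4), which proves the first identity. It also shows that each $\psi_j$, evaluated at these arguments, is the same in both programs and does not depend on $(a,b)$. The chain rule gives

$$
\big\langle\dot z^\uparrow(\alpha;a)\big\rangle_a
=\sum_{j=1}^q\Big\langle\psi_j\cdot\big\langle\dot u_j^\uparrow(\delta_j;d_j)\big\rangle_{a,b}\Big\rangle_\beta
=\frac1K\sum_{j=1}^q\big\langle\psi_j\cdot\dot u_j(\delta_j)\big\rangle_\beta
=\frac1K\,\dot z(\alpha).
$$

The middle equality uses the uniformity of $d_j$ and the induction hypothesis. ∎

*Proof of Theorem 2.4.* Consider a step at which (2) holds for all weights. A weight entry $w$ enters the program as $\theta=n_{\rm in}w$, and each of its copies enters as $\theta^\uparrow=k_{\rm in}n_{\rm in}w^\uparrow=\theta$. Lemma 2.5 therefore applies, and its first identity shows that the outputs agree on every input.

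The loss $\mathcal L$ is also a scalar variable of such a program: run the model on each input of the batch, and append one instruction (4) with $\alpha$ and $\beta$ empty. The second identity, with $z=\mathcal L$ and $K=k_{\rm out}k_{\rm in}$, gives

$$
g^\uparrow
=k_{\rm in}n_{\rm in}\,\frac{\partial\mathcal L^\uparrow}{\partial\theta^\uparrow}
=\frac{n_{\rm in}}{k_{\rm out}}\,\frac{\partial\mathcal L}{\partial\theta}
=\frac{g}{k_{\rm out}}.
$$

Thus, if (2) holds at steps $0,\dots,t$, Lemma 2.2 shows that it holds at step $t+1$. It holds at step $0$ by construction. ∎

**Connection to the original statements.** Theorem C.5 of Ma et al. is Theorem 2.4 for programs that use only the first form of `MatMul`. Their Theorem C.8 allows both forms. It duplicates the vectors and the matrices $V$ without rescaling, which is (2), and applies the optimizer to $V/n_{\rm in}$ in the case of matrices. Its hyperparameters are those of the maximal update parametrization (μP), which in our shape convention read

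$$
\gamma=\frac{n_{\rm out}^m}{n_{\rm in}}\,\bar\gamma,\qquad
\varepsilon=\frac{\bar\varepsilon}{n_{\rm out}},\qquad
\lambda=\frac{n_{\rm in}}{n_{\rm out}}\,\bar\lambda
\quad\text{or}\quad
\tilde\lambda=\frac{n_{\rm in}}{n_{\rm out}^m}\,\bar\lambda .
$$

The barred constants are shared by the two models. Replacing each $n$ by $kn$ yields (3), so Theorem C.8 is also an instance of Theorem 2.4.

## 3 Conclusions and limitations

Dynamic equivalence follows from averaging the chain rule over copies, together with homogeneity of the optimizer. Lemma 2.5 uses only the form (4), so it also covers operations outside the original language, such as entrywise functions of matrices and averaged contractions of higher-order tensors.

The result concerns exact duplication at finite width. We do not address the infinite-width limit after noise injection (Theorem E.5 of Ma et al.) or hyperparameter transfer, which are separate parts of that paper.

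## Appendix A. Related work

**Dynamic equivalence and cloning.** The theorem, the rescaling rules and the normalization $V=n_{\rm in}W$ are taken from Ma et al. (2026). The first identity in (6) is their Lemma C.9, and Lemma 2.2 condenses the calculation behind their Proposition 2.4. Both are proved again above. The simplification comes from the common form (4) and the second identity in (6), which replace their whole analysis of gradients.

Joudaki et al. (2026) prove that a larger class of cloned configurations is invariant under training. They too proceed by showing that both forward values and backpropagated errors are cloned. Hamaguchi (2026, Theorems 2.1 and 2.4) obtains the exact correspondence of trajectories for sequential networks under plain SGD.

**Neuron splitting and forward differentiation.** The study of gradients at duplicated neurons goes back to Fukumizu and Amari (2000). The closest precedent for our argument is Liu et al. (2019, Theorems 2.2 and 2.4). Assuming bounded third derivatives, they show that when a neuron is replaced by a weighted average of nearby offspring, the first-order change in the loss depends only on the mean displacement. In their setting the offspring are averaged before the rest of the network reads them. In Lemma 2.5 the copies stay separate through arbitrary later instructions, and the identity is carried through every intermediate variable. Forward differentiation and the sum over paths are classical (Wengert, 1964; Bauer, 1974).

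**Permutation symmetry.** Symmetry is a standard way to show that equal neurons stay equal (Chen et al., 2023; Ziyin, 2024). For a smooth MLP it also gives the gradient relation. The copies of $\theta$ are interchangeable, so their derivatives are equal, and by static equivalence these derivatives sum to the base derivative.

This argument does not reach Theorem 2.4. In a block such as $x+Wx$, rows and columns must be permuted together. No such permutation exchanges a diagonal copy of $W(\alpha,\alpha)$ with an off-diagonal one.

The obstruction is real. The function $f(W)=\operatorname{Tr}W$ is smooth, invariant under simultaneous permutations, and preserved by (2). Take $n=1$ and $\mathcal L=f$, and run SGD without weight decay, for which (3) gives $\gamma^\uparrow=\gamma$. One step lowers the base output by $\gamma$ and the widened output by $k\gamma$. The trace equals $\langle V(\beta,\beta)\rangle_\beta$, so it is excluded from (4) precisely by the requirement that the letters in each $\delta_j$ be distinct.
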